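# Self-sufficient scale-invariant memory: an exact criterion on the window and the cost in nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-invariant memory holds, at each point of a continuous axis, an average of the past taken through a dilated copy of one window. It has been argued that a mechanism maintaining such a memory must use combinations of gamma windows, which arise from approximately inverting a Laplace transform. We determine exactly which integrable windows are self-sufficient, meaning that some rule, not assumed local or linear, updates the memory from its own state continuously in the mean-square norm over log scale. The criterion is an explicit Muckenhoupt-type condition on the Mellin transform of the window. It admits windows outside the gamma family, rejects some inside it, and rejects every log-normal window. For a self-sufficient window, the connectivity has real spectrum precisely when the memory is a Laplace transform followed by a readout whose locally averaged gain varies subexponentially. We also treat finite networks, linear or not, whose state depends continuously on the input. For any window with finite moments of some positive and negative order, reproducing the memory at all scales in a long range to accuracy $\epsilon$ takes at least $(\pi^{-2}-o(1))\ln(1/\epsilon)$ nodes per e-fold of time. If the Mellin transform has exponential decay rate $\beta>0$, the exact leading coefficient is $1/(\pi\min(\beta,\pi))$, and geometrically spaced leaky integrators attain it.

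## I. Introduction

A recurrent network can hold a trace of its recent input in its present activity, and much work has gone into measuring how long and how accurately it does so [1–3]. Timing errors in animals grow in proportion to the interval being timed [4]. This suggests a memory that averages the past over windows whose width is proportional to their age. Such a memory can be built by computing the Laplace transform of the past in real time and inverting it approximately [5], and it covers a range of times exponential in the number of nodes [6].

Shankar [7] asked whether this construction is the only one. He required the spatial pattern of activity to evolve self-sufficiently, and postulated that it does so by a differential equation local in space and time. He concluded that the window must be a combination of the gamma kernels $z^ke^{-bz}$. A parallel question has arisen in computer vision. Koenderink's scale-time model [8] uses a log-normal window, and Lindeberg [9] has pointed to its lack of a time-recursive formulation. Classifications are known under an added requirement, such as a semigroup law across scales [10] or the non-creation of features [9, 11]. For linear recurrent networks, Liu and Howard [12] derived constraints on the eigenvalues and eigenvectors. None of these decides, for an arbitrary window, whether the memory can maintain itself.

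The central result of this paper is a necessary and sufficient condition for it to do so, in the mean-square norm over log scale (Theorem 1). Every window defines a readout from the Laplace transform, with a gain at each spatial frequency. Roughly, the memory is self-sufficient when the logarithm of this gain changes by at most $\pi/2$ per unit of frequency. The resulting class neither contains the family of [7] nor is contained in it.

The Laplace transform nevertheless keeps a special place, in two senses. Among self-sufficient memories, those with real decay rates are the ones subexponentially close to it (Theorem 2). And for windows with some finite positive and negative moments and an exponential decay rate of the Mellin transform, no continuous network needs asymptotically fewer nodes than a geometric bank of leaky integrators (Theorem 3). We begin with the continuous axis and discretize it afterwards.

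## II. Self-sufficient coarse graining

Let $f$ be the input and $g(t)=f(\tau-t)$, $t>0$, its history at time $\tau$. The memory with window $G$ is

$$\mathbf T[g](s)=\int_0^\infty sG(st)\,g(t)\,dt,\qquad 0<s<\infty. \tag{1}$$

Here $G$ is real and integrable with unit area. Until Section VI, $G(z)\,dz$ may also be any finite signed measure of unit mass, which includes the shift register $G=\delta(z-1)$.

We give each e-fold of scale the same weight, and measure both states and histories in $\mathcal H=L^2((0,\infty),ds/s)$. The map (1) is bounded on $\mathcal H$, since it is a convolution in logarithmic variables. If the input is silent for a time $u$, the history becomes $R_ug(t)=g(t-u)\mathbf 1_{t>u}$. The $R_u$ form a strongly continuous contraction semigroup on $\mathcal H$.

**Definition.** The window $G$ is *self-sufficient* if there is a constant $C$ such that

$$\|\mathbf T[R_1g]\|\le C\,\|\mathbf T[g]\|\qquad\text{for all }g\in\mathcal H. \tag{2}$$

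This definition presupposes no architecture. Suppose any rule computes $\mathbf T[R_1g]$ from $\mathbf T[g]$ and is continuous at even one state. On reachable states the rule is linear, because both quantities are linear in $g$. It is therefore bounded, and (2) holds.

Conversely, rescaling time turns (2) into the same inequality for every $R_u$, with the same $C$. So $U_u\mathbf T[g]=\mathbf T[R_ug]$ defines a uniformly bounded, strongly continuous semigroup on the closure of the reachable states. The memory then obeys

$$\mathbf T(\tau+u,s)=\big(U_u\mathbf T(\tau,\cdot)\big)(s)+\int_0^u sG(st)f(\tau+u-t)\,dt ,$$

which uses only the present state and the new input. The generator $L$ of $U_u$ is the recurrent connectivity.

Write $\widehat X(\xi)=\int_0^\infty X(s)s^{i\xi}\,ds/s$ for the Mellin transform. Then

$$\widehat{\mathbf T[g]}(\xi)=\varphi(\xi)\,\widehat g(-\xi),\qquad \varphi(\xi)=\int_0^\infty G(z)z^{i\xi}\,dz .$$

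The window $e^{-z}$ gives the Laplace layer $\mathbf F[g]$, with $\varphi=\Gamma(1+i\xi)$. Hence every memory is a readout $\widehat{\mathbf T}=\mu\widehat{\mathbf F}$ of this layer, where

$$\mu(\xi)=\frac{\varphi(\xi)}{\Gamma(1+i\xi)},\qquad v(\xi)=|\mu(\xi)|^2=|\varphi(\xi)|^2\,\frac{\sinh\pi\xi}{\pi\xi}. \tag{3}$$

The weight $v$ is continuous and $v(0)=1$. Let $\langle w\rangle_I$ be the average of $w$ over an interval $I$, and $\bar w(\xi)$ its average over the unit interval centered at $\xi$.

**Theorem 1.** *The window $G$ is self-sufficient if and only if there is a constant $A$ for which both of the following hold.*

**(A1)** *$\langle v\rangle_I\langle 1/v\rangle_I\le A$ for every interval $I$ of length at most $1$.*

**(A2)** *$\langle v\rangle_I\langle 1/v\rangle_J\le Ae^{\pi d}$ for every $d\ge0$ and all intervals $I,J$ of length $1/\ln(e+d)$ whose centers are a distance $d$ apart.*

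*Each of the constants $A$ and $C$ can be bounded in terms of the other.*

In particular, the inequality

$$|\mu(\xi)|\le A'\,e^{\pi|\xi-\eta|/2}\,|\mu(\eta)|\qquad\text{for all }\xi,\eta \tag{4}$$

is sufficient. It is also necessary when $\ln|\mu|$ has uniformly bounded oscillation on unit intervals.

We prepare the proof with two reductions. Below, $a\lesssim b$ means that $a/b$ is bounded in terms of the constants in the hypotheses in force.

The first reduction concerns the conditions. (A1) is the local Muckenhoupt condition [13]. If $I'\subset I$ and $|I'|\ge|I|/2$, it gives

$$\langle v\rangle_I\gtrsim\langle v\rangle_{I'}\ge 1/\langle 1/v\rangle_{I'}\gtrsim 1/\langle 1/v\rangle_I\gtrsim\langle v\rangle_I .$$

So the average of $v$ changes by a bounded factor when a short interval is dilated by a bounded factor or moved by a bounded multiple of its length. The average of $1/v$ is comparable to its reciprocal. We call this property *doubling*. It shows that the length $1$ in (A1) can be replaced by any other fixed length.

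Given (A1), condition (A2) is equivalent to the following, for both $w=v$ and $w=1/v$:

$$\bar w(\xi)\,\langle 1/w\rangle_J\lesssim e^{\pi d}\quad\text{if $J$ is centered at distance $d$ from $\xi$ and }\ \frac1{\ln(e+d)}\le|J|\le1. \tag{5}$$

To get (5) from (A2), cover $J$ and the unit interval by intervals of length $1/\ln(e+d)$ with bounded overlap, and use doubling. For the converse, let $m$ be the midpoint of the centers of $I$ and $J$. By (5) and doubling, $\langle v\rangle_I\,\overline{(1/v)}(m)$ and $\bar v(m)\langle 1/v\rangle_J$ are both $\lesssim e^{\pi d/2}$. Multiply these bounds and use $\bar v(m)\overline{(1/v)}(m)\ge1$.

The second reduction concerns the dynamics. The Laplace layer decays pointwise: $\mathbf F[R_ug](s)=e^{-us}\mathbf F[g](s)$. Define $K_u$ on $L^2(\mathbb R)$ by $K_u\widehat X=\widehat{e^{-us}X}$, and put $K=K_1$. These are self-adjoint contractions, and

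$$K_uK_{u'}=K_{u+u'},\qquad K_{e^y}=E_{-y}KE_y,\quad\text{where } E_yh(\xi)=e^{iy\xi}h(\xi). \tag{6}$$

Let $\|h\|_w^2=\int|h|^2w$, and let $L^2_c$ be the square-integrable functions of compact support. Histories with $\widehat g\in L_c^2$ are dense in $\mathcal H$. By Plancherel's theorem, (2) is therefore equivalent to

$$\|Kh\|_v\le C\|h\|_v\qquad\text{for all }h\in L^2_c. \tag{7}$$

Inserting a factor $s^\delta$ and letting $\delta\downarrow0$ in Euler's integral gives

$$Kh(\xi)=\tfrac12h(\xi)+\frac1{2\pi}\,\mathrm{p.v.}\!\int\Gamma\big(i(\xi-\eta)\big)h(\eta)\,d\eta. \tag{8}$$

Near $\zeta=0$ we have $\Gamma(i\zeta)=1/(i\zeta)+O(1)$. For $|\zeta|\ge1$ we have $|\Gamma(i\zeta)|^2\asymp e^{-\pi|\zeta|}/|\zeta|$. Stirling's formula, together with the behavior at the pole, gives

$$\frac{\Gamma(i(\zeta-\eta))}{\Gamma(i\zeta)}=\exp\Big(-i\eta\ln|\zeta|+\frac\pi2\,\eta\,\mathrm{sgn}\,\zeta+O\big(|\eta|/|\zeta|\big)\Big),\qquad|\eta|\le\min(1,|\zeta|/2). \tag{9}$$

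The phase $\eta\ln|\zeta|$ is the origin of the logarithmic length in (A2).

## III. Necessity of the condition

Assume (7). We test it on functions over whose support the kernel has nearly constant phase.

**Lemma 1.** *Suppose $\|Kh\|_w\le C\|h\|_w$ for all bounded $h$ of compact support. Let $J$ be an interval centered at $\eta_0$, let $S$ be a set at positive distance from $J$, and let $y$ be real. If*

$$\left|\frac{\Gamma(i(\xi-\eta))\,e^{iy(\eta-\eta_0)}}{\Gamma(i(\xi-\eta_0))}-1\right|\le\frac12\qquad(\xi\in S,\ \eta\in J),$$

*then*

$$\int_J\frac1w\ \le\ 16\pi^2C^2\Big/\int_Sw(\xi)\,|\Gamma(i(\xi-\eta_0))|^2\,d\xi .$$

*Proof.* Take $h(\eta)=e^{iy(\eta-\eta_0)}\min(1/w,n)\mathbf 1_J$. Then $\|h\|_w^2\le\|h\|_1$. On $S$, equation (8) gives $|Kh(\xi)|\ge|\Gamma(i(\xi-\eta_0))|\,\|h\|_1/4\pi$. Insert these in the hypothesis and let $n\to\infty$. ∎

*Nearby intervals.* Fix a large constant $M$ and then a small constant $\delta$. Let $I,J$ have length $\ell\le\delta$, with centers at a distance between $M\ell$ and $3M\ell$. By (9), Lemma 1 applies with $w=v$, $S=I$ and $y=0$. The kernel has size $\gtrsim1/\ell$ there, so

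$$\langle1/v\rangle_J\lesssim1/\langle v\rangle_I .$$

In particular, $\langle v\rangle_I>0$ implies $\langle 1/v\rangle_J<\infty$, and hence $\langle v\rangle_J>0$. Every interval of length $\ell$ can be reached by such steps from the one centered at $0$, so all these averages are positive and finite. Applying the bound in both directions,

$$\langle v\rangle_I\langle1/v\rangle_I\le\big(\langle v\rangle_I\langle1/v\rangle_J\big)\big(\langle v\rangle_J\langle1/v\rangle_I\big)\lesssim1 .$$

With doubling, this proves (A1). Since $K$ is self-adjoint, duality now shows that the hypothesis of Lemma 1 holds for $w=1/v$ as well.

*Distant unit intervals.* Let $d=|\xi_0-\eta_0|\ge8$, and let $S$ be the middle third of the segment joining $\eta_0$ to $\xi_0$. Let $J$ have length $\delta$ and center $\eta_0$, and put $y=\ln d$. On $S$ the difference $y-\ln|\xi-\eta_0|$ is bounded, so (9) shows that Lemma 1 applies. Use it with $w=v$. Then use it with $w=1/v$ and the two endpoints exchanged. This gives

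$$\frac1d\int_Sv(\xi)e^{-\pi|\xi-\eta_0|}d\xi\lesssim\bar v(\eta_0),\qquad\frac1d\int_S\frac{e^{-\pi|\xi-\xi_0|}}{v(\xi)}\,d\xi\lesssim\frac1{\bar v(\xi_0)} .$$

The product of the two integrands is the constant $e^{-\pi d}$. The Cauchy–Schwarz inequality therefore yields $e^{-\pi d}\lesssim\bar v(\eta_0)/\bar v(\xi_0)$. Doubling covers $d<8$, so for $w=v$ and $w=1/v$,

$$\bar w(\xi)\lesssim e^{\pi|\xi-\eta|}\,\bar w(\eta)\qquad\text{for all }\xi,\eta. \tag{10}$$

*Distant short intervals.* Keep $d\ge8$. Now let $J$ have center $\eta_0$ and length $\ell=\delta/\ln(e+d)$, and put $y=0$. Let $S$ be the part of the segment from $\eta_0$ to $\xi_0$ at distance at least $1$ from $\eta_0$. By (9), Lemma 1 applies again. For $\xi\in S$, (10) gives $\bar w(\xi)e^{-\pi|\xi-\eta_0|}\gtrsim\bar w(\xi_0)e^{-\pi d}$. Summing over unit intervals,

$$\int_Sw(\xi)\,|\Gamma(i(\xi-\eta_0))|^2d\xi\ \gtrsim\ \bar w(\xi_0)\,e^{-\pi d}\sum_{1\le n\le d-1}\frac1n\ \gtrsim\ \frac{\bar w(\xi_0)\,e^{-\pi d}}{\ell}.$$

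Hence $\bar w(\xi_0)\langle1/w\rangle_J\lesssim e^{\pi d}$. Longer intervals $J$ are handled by covering them with short ones, and $d<8$ by doubling. This proves (5), and so (A2).

## IV. Sufficiency of the condition

Assume (A1) and (5), and let $w$ be either $v$ or $1/v$. We first bound $K$ on functions supported in a unit interval. We then assemble these pieces using scale invariance and the semigroup law.

Two classical results are needed. Let $\omega$ be a weight on $\mathbb R$ with $[\omega]=\sup_I\langle\omega\rangle_I\langle1/\omega\rangle_I<\infty$, the supremum being over all intervals.

- The Hilbert transform is bounded on $L^2(\omega)$ [14]. So, therefore, is the Fourier projection onto any interval.
- If $\Pi_j$ is the Fourier projection onto $[2^{j-1},2^j]$, then $\sum_j\|\Pi_jq\|_\omega^2\lesssim\|q\|_\omega^2$ [15].

In both results the constants depend only on $[\omega]$.

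**Lemma 2.** *If $h\in L^2$ is supported in a unit interval, then $\|Kh\|_w\lesssim\|h\|_w$.*

*Proof.* The kernel and the hypotheses are translation invariant, so take the interval to be $[-\frac12,\frac12]$. Extend the restriction of $w$ to $[-2,2]$ to a weight $\omega$ on $\mathbb R$ by repeated reflection. An interval of length at most $4$ folds, at most two-to-one, into an interval of the same length inside $[-2,2]$. On longer intervals the averages are comparable to those over a period. Hence $[\omega]\lesssim1$. We also have

$$\|h\|_1^2\le\overline{(1/w)}(0)\,\|h\|_w^2. \tag{11}$$

On $[-2,2]$, equation (8) writes $Kh$ as $h/2$, plus a multiple of the Hilbert transform of $h$, plus $O(\|h\|_1)$. The bound on this region follows from [14], (11) and (A1).

It remains to treat $\xi\ge2$, since the region $\xi\le-2$ is handled in the same way. By (9),

$$Kh(\xi)=\frac{\Gamma(i\xi)}{2\pi}\Big(H(\ln\xi)+O(\|h\|_1/\xi)\Big),\qquad H(y)=\int h(\eta)e^{\pi\eta/2}e^{-iy\eta}d\eta .$$

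Put $B(y)=\sup_{\xi\ge e^y}e^{-\pi\xi}\bar w(\xi)$, which is nonincreasing in $y\ge0$. By (5) and doubling,

$$B(y)\,\langle1/w\rangle_J\lesssim1\qquad\text{for }J\subset[-2,2]\text{ with }\ \frac1{2+2y}\le|J|\le1. \tag{12}$$

The error term contributes $\lesssim\|h\|_1^2\,B(0)\sum_n n^{-3}$ to $\|Kh\|_w^2$. By (11) and (12), this is $\lesssim\|h\|_w^2$.

For the main term, cover each range $[e^n,e^{n+1}]$ by $O(e^n)$ unit intervals. Then

$$\int_2^\infty|H(\ln\xi)|^2\,w(\xi)e^{-\pi\xi}\frac{d\xi}\xi\ \lesssim\ \sum_{n\ge0}B(n)\sup_{[n,n+1]}|H|^2\ \lesssim\ \sum_{j\ge0}B_j\int_{Y_j}\big(|H|^2+|H'|^2\big)dy .$$

Here $Y_0=[0,1]$, $Y_j=[2^{j-1},2^j]$ for $j\ge1$, and $B_j=B(\min Y_j)$. Both $H$ and $H'$ are Fourier transforms of functions $q$ with $|q|\lesssim|h|$. Let $q_j$ be the Fourier projection of such a $q$ onto $Y_j$. It suffices to prove

$$\sum_{j\ge0}B_j\|q_j\|_2^2\lesssim\|q\|_\omega^2. \tag{13}$$

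Choose a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$, and put $\psi_j(\xi)=2^j\psi(2^j\xi)$. Then $q_j=\psi_j*q_j$, so by Cauchy–Schwarz

$$|q_j|^2\le\big(|\psi_j|*\omega^{-1}\big)\,\big(|\psi_j|*(\omega|q_j|^2)\big).$$

The first factor is $\lesssim\sup_{|J|=2^{-j}}\langle1/\omega\rangle_J$, which is $\lesssim1/B_j$ by (12). Integrating gives $B_j\|q_j\|_2^2\lesssim\|q_j\|_\omega^2$. Summing over $j$ with [14, 15] proves (13). ∎

The images under $K$ of different unit pieces can overlap, and at the critical growth rate their norms cannot simply be added. They do become almost orthogonal once we average over the elapsed time.

**Lemma 3.** *For $h\in L^2_c$, we have $\int_1^2\|K_uh\|_w^2\,du\lesssim\|h\|_w^2$.*

*Proof.* We may assume $\|h\|_w<\infty$. Write $h=\sum_nh_n$ with $h_n=h\mathbf 1_{[n,n+1)}$, a finite sum. Then

$$KE_yh=\sum_{m\ge0}\frac{(iy)^m}{m!}\sum_ne^{iyn}K\big[(\xi-n)^mh_n\big].$$

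The series converges in $L^2$, and by Lemma 2 also in $L^2(w)$. For each $m$, Parseval's identity in $y$ and Lemma 2 give

$$\int_0^{2\pi}\Big\|\sum_ne^{iyn}K\big[(\xi-n)^mh_n\big]\Big\|_w^2dy=2\pi\sum_n\big\|K[(\xi-n)^mh_n]\big\|_w^2\lesssim\|h\|_w^2 ,$$

uniformly in $m$. By Minkowski's inequality, $\int_0^{2\pi}\|KE_yh\|_w^2\,dy\lesssim e^{4\pi}\|h\|_w^2$. Finally, (6) gives $\|K_{e^y}h\|_w=\|KE_yh\|_w$, and we substitute $u=e^y$. ∎

To finish, we use a standard device that bounds a semigroup through mean-square bounds on it and its adjoint [16]. For $h,q\in L^2_c$, with the unweighted inner product,

$$|\langle K_3h,q\rangle|=\Big|\int_1^2\langle K_uh,K_{3-u}q\rangle\,du\Big|\le\int_1^2\|K_uh\|_v\,\|K_{3-u}q\|_{1/v}\,du\lesssim\|h\|_v\|q\|_{1/v}.$$

The last step is Cauchy–Schwarz followed by Lemma 3 for both weights. Taking $q=v\,\mathbf 1_{[-n,n]}K_3h$ and letting $n\to\infty$ gives $\|K_3h\|_v\lesssim\|h\|_v$. By (6) this is (7), and Theorem 1 is proved. ∎

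The proof uses the window only through $v$. So Theorem 1 also covers a memory made of finitely many layers with windows $G_1,\dots,G_m$, provided $|\varphi|^2$ is replaced by $\sum_i|\varphi_i|^2$ in (3).

## V. The two step process revisited

A first consequence is that a self-sufficient memory cannot discard anything outright.

**Corollary.** *If $G$ is self-sufficient, then $\mathbf T[g]$ determines $g\in\mathcal H$, and*

$$\int_\xi^{\xi+1}|\varphi|^2\ \gtrsim\ (1+|\xi|)\,e^{-2\pi|\xi|}\qquad\text{for all }\xi.$$

*If in addition $\int|G(z)\ln z|\,dz<\infty$, then $\varphi$ has no real zero.*

*Proof.* By (A1), $\varphi\ne0$ almost everywhere, which gives the first claim. The lower bound follows from (3) and (10) with $\eta=0$. Under the added hypothesis $\varphi$ is Lipschitz, so $1/v$ would not be integrable near a zero. ∎

Next we identify the memories that relax without oscillation. For a self-sufficient window, define

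$$\gamma=\inf\Big\{a\ge0:\ \sup_{\xi,\eta}\,e^{-a|\xi-\eta|}\,\bar v(\xi)/\bar v(\eta)<\infty\Big\}.$$

By (10), $0\le\gamma\le\pi$.

**Theorem 2.** *Let $G$ be self-sufficient. The smallest closed sector $\{-re^{i\theta}:r\ge0,\ |\theta|\le\theta_0\}$ containing the spectrum of the connectivity $L$ has $\theta_0=\gamma/2$. In particular, the spectrum is real if and only if $\gamma=0$.*

*Proof.* Since $\mu\ne0$ almost everywhere, the reachable states are dense in $\mathcal H$. The map $X\mapsto\widehat X/\mu$ identifies $\mathcal H$ with $L^2(v)$, and $U_u$ with the extension of $K_u$ to that space.

For $\lambda\notin(-\infty,0]$, let $Q_\lambda$ be the operator on $L^2(\mathbb R)$ corresponding to multiplication by $\lambda/(\lambda+s)$. As in (8),

$$Q_\lambda h(\xi)=\tfrac12h(\xi)+\mathrm{p.v.}\!\int\frac{\lambda^{i(\xi-\eta)}}{2i\sinh\pi(\xi-\eta)}\,h(\eta)\,d\eta .$$

For bounded $h,q$ of compact support, $\langle Q_\lambda h,q\rangle$ is analytic in $\lambda$. For $\lambda>0$ it equals $\lambda\int_0^\infty e^{-\lambda u}\langle K_uh,q\rangle\,du=\langle\lambda(\lambda-L)^{-1}h,q\rangle$.

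Suppose $\theta=\arg\lambda$ satisfies $|\theta|<\pi-\gamma/2$. Split $Q_\lambda$ into blocks acting between the unit intervals centered at integers $n$ and $m$. Blocks with $|m-n|\le1$ are uniformly bounded on $L^2(v)$, as in the first part of Lemma 2. The other blocks have norm

$$\lesssim e^{-(\pi-|\theta|)|m-n|}\big(\bar v(m)/\bar v(n)\big)^{1/2},$$

which decays exponentially in $|m-n|$. Thus $Q_\lambda$ is bounded on $L^2(v)$, locally uniformly in $\lambda$, and continues $\lambda(\lambda-L)^{-1}$ analytically to this sector. A resolvent is unbounded near any boundary point of the resolvent set, so the sector contains no spectrum. Hence $\theta_0\le\gamma/2$.

Conversely, let $0<\theta<\pi-\theta_0$. By analytic continuation, $Q_\lambda$ is bounded on $L^2(v)$ for $\lambda=e^{\pm i\theta}$. Between two separated unit intervals its kernel has constant phase. For one of the two signs, its modulus there is $\gtrsim e^{-(\pi-\theta)|\xi-\eta|}$. Testing as in Lemma 1 gives $\bar v(\xi)/\bar v(\eta)\le C_\theta\, e^{2(\pi-\theta)|\xi-\eta|}$. Hence $\gamma\le2\theta_0$. ∎

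This is a precise sense in which the two step process of [5, 7] is generic. Real decay rates force the memory to be a Laplace layer followed by a readout whose averaged gain varies subexponentially. Post's inversion formula, with its polynomial gain, is one such readout among many.

Table I applies Theorems 1 and 2 to several windows. We write $W_{\{k,b\}}(z)=b^{k+1}z^ke^{-bz}/k!$ and $v_k(\xi)=\prod_{j=1}^k(1+\xi^2/j^2)$. The positive entries follow from (4), and the negative ones from the Corollary.

| Window | $v(\xi)$ | Self-sufficient | $\theta_0$ |
|---|---|---|---|
| $W_{\{k,b\}}$ | $v_k(\xi)$ | yes | $0$ |
| $z^{-3/2}e^{-1/(4z)}/(2\sqrt\pi)$ | $\tanh(\pi\xi)/(\pi\xi)$ | yes | $0$ |
| $\delta(z-1)$ | $\sinh(\pi\xi)/(\pi\xi)$ | yes | $\pi/2$ |
| $(1+z)^{-2}$ | $\pi\xi/\sinh(\pi\xi)$ | yes | $\pi/2$ |
| $\propto e^{-z^\alpha}$, $\alpha>0$ | $\asymp(1+\lvert\xi\rvert)^{2/\alpha-2}e^{\pi(1-1/\alpha)\lvert\xi\rvert}$ | iff $\alpha\ge\frac12$ | $\frac\pi2\lvert1-1/\alpha\rvert$ |
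| $\frac12(W_{\{k,b\}}+W_{\{k,b'\}})$, $b\ne b'$ | $v_k(\xi)\cos^2\!\big(\frac\xi2\ln\frac{b'}b\big)$ | no | – |
| log-normal, width $\sigma$ | $e^{-\sigma^2\xi^2}\sinh(\pi\xi)/(\pi\xi)$ | no | – |

*Table I. The criterion applied to particular windows.*

In the first row, $|(\ln v_k)'|\le\sum_{j\ge1}2|\xi|/(j^2+\xi^2)<\pi$. So the constant in (2) is bounded independently of $k$. A sharp gamma memory can run stably on its own state, even though reading it from the Laplace layer amplifies high frequencies strongly.

The second row is a kernel known from temporal scale-space theory [10]. With $y=s^{-1/2}$, its memory solves the heat equation $\partial_\tau\mathbf T=\partial_y^2\mathbf T$ with $\mathbf T=f$ at $y=0$. This mechanism is local and stable, yet the window is not a finite combination of gamma kernels. It satisfies $4z^2G'=(1-6z)G$, so the step in [7] from equations with polynomial coefficients to gamma kernels omits solutions.

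The sixth row belongs to the family of [7] but cannot maintain itself without an auxiliary layer. The last row shows that Koenderink's model, at any fixed width, has no time-recursive implementation in the sense of (2). The fourth row shows that the bound in the Corollary has the best possible exponential rate.

## VI. Discretized spatial axis

A finite network may use hidden nodes and may be approximate, so it is not bound by Theorem 1. The same threshold nevertheless governs its size.

An *$N$-node network* has a state in $\mathbb R^N$, and produces an output for every $s\in[1/\Lambda,1]$. We assume only two things:

- The state at time $0$ is a function of the history, continuous in the supremum norm.
- Outputs at times $\tau\ge0$ depend on that history only through this state.

The network has *accuracy* $\epsilon$ if every output is within $\epsilon$ of $\mathbf T(\tau,s)$ for every measurable input with $|f|\le1$. Let $N(\epsilon,\Lambda)$ be the least possible number of nodes. Let $\underline\nu(\epsilon)$ and $\overline\nu(\epsilon)$ be the lower and upper limits of $N(\epsilon,\Lambda)/\ln\Lambda$ as $\Lambda\to\infty$.

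**Theorem 3.** *Let $G$ have unit area, with $\int_0^\infty|G(z)|(z^p+z^{-p})\,dz<\infty$ for some $p>0$.*

*(a) As $\epsilon\to0$, we have $\underline\nu(\epsilon)\ge(\pi^{-2}-o(1))\ln(1/\epsilon)$.*

*(b) Suppose also that $-\ln|\varphi(\xi)|/|\xi|\to\beta\in(0,\infty]$ as $|\xi|\to\infty$. Then, as $\epsilon\to0$,*

$$\underline\nu(\epsilon)\sim\overline\nu(\epsilon)\sim\frac{\ln(1/\epsilon)}{\pi\min(\beta,\pi)} .$$

*This rate is attained by leaky integrators with geometrically spaced decay rates and a linear readout.*

*Proof of the lower bounds.* The use of the Borsuk–Ulam theorem against continuous encoders follows [17]. Take a network with $N$ nodes and accuracy $\epsilon$, and fix a small $\delta\in(0,p)$. Put

$$n=\lfloor(1+\delta)N\rfloor+1,\qquad\Delta=(\ln\Lambda)/n,\qquad\Omega=\pi/\Delta .$$

To each $a\in[-1,1]^n$ associate the history $g(t)=a_{j\bmod n}$ for $j\Delta\le\ln t<(j+1)\Delta$, $j\in\mathbb Z$.

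The union of the $N$-dimensional faces of the cube is $(N-1)$-connected, and $a\mapsto-a$ acts on it freely. Every continuous map from such a space to $\mathbb R^N$ identifies an antipodal pair [18, Sec. 5.3]. So there is an $a$, with at least $n-N$ coordinates equal to $\pm1$, for which $g$ and $-g$ produce the same state.

Expand $g(t)=\sum_\xi g_\xi t^{i\xi}$ over $\xi\in(2\pi/\ln\Lambda)\mathbb Z$. Each $|g_\xi|$ is the modulus of a discrete Fourier coefficient of $a$ times the factor $|\sin(\xi\Delta/2)/(\xi\Delta/2)|$. This factor is at least $2/\pi$ for $|\xi|\le\Omega$. Therefore

$$\sum_{|\xi|\le\Omega}|g_\xi|^2\ge\frac4{\pi^2}\cdot\frac{n-N}{n}\ge\frac4{\pi^2}\cdot\frac{\delta}{1+\delta}. \tag{14}$$

Let the input be silent after time $0$. The histories $g$ and $-g$ then give identical outputs and opposite true memories. Hence $|\mathbf T[R_ug](s)|\le\epsilon$ for all $u\ge0$ and $s\in[1/\Lambda,1]$.

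Taking $u=y/s$, we have $\mathbf T[R_ug](s)=\int_0^\infty G(z+y)g(z/s)\,dz$. For fixed $y$ this is periodic in $\ln s$ with period $\ln\Lambda$. Parseval's identity gives, for every $y\ge0$,

$$\sum_\xi|g_\xi|^2|\varphi_y(\xi)|^2\le\epsilon^2,\qquad\varphi_y(\xi)=\int_0^\infty G(z+y)z^{i\xi}dz. \tag{15}$$

The functions $\varphi_y$ cannot all be small at a given $\xi$. Indeed, the beta integral gives

$$\int_0^\infty\varphi_y(\xi)\,y^{\delta-1-i\xi}dy=\frac{\Gamma(1+i\xi)\,\Gamma(\delta-i\xi)}{\Gamma(1+\delta)}\int_0^\infty G(z)z^\delta dz .$$

For small $\delta$ the last integral is nonzero, so the right side has modulus at least $\kappa e^{-\pi|\xi|}$ for some $\kappa=\kappa(G,\delta)>0$. The moment hypothesis also gives $|\varphi_y(\xi)|=O(y^{-p})$, uniformly in $\xi$.

Given $\Xi>0$, put $Y=C_1e^{\pi\Xi/(p-\delta)}$ with $C_1=C_1(G,\delta)$ large. The range $y>Y$ then contributes at most $\frac\kappa2e^{-\pi\Xi}$, and so

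$$\int_0^Y|\varphi_y(\xi)|\,y^{\delta-1}dy\ge\frac\kappa2\,e^{-\pi\Xi}\qquad(|\xi|\le\Xi).$$

Combining this with (15) by Minkowski's inequality,

$$\Big(\sum_{|\xi|\le\Xi}|g_\xi|^2\Big)^{1/2}\le\frac2\kappa\,e^{\pi\Xi}\,\frac{Y^\delta}\delta\,\epsilon=C_2\,\epsilon\,\exp\Big(\frac{\pi p\,\Xi}{p-\delta}\Big). \tag{16}$$

With $\Xi=\Omega$, (14) and (16) give $\ln(1/\epsilon)\le C_3+\pi p\,\Omega/(p-\delta)$, where $C_3$ depends only on $G$ and $\delta$. Since $\Omega\le\pi((1+\delta)N+1)/\ln\Lambda$, part (a) follows on letting $\Lambda\to\infty$, then $\epsilon\to0$, then $\delta\to0$.

For (b) with $\beta\ge\pi$, part (a) is already the required lower bound. If $\beta<\pi$, fix $\Xi$ such that $|\varphi(\xi)|\ge e^{-(\beta+\delta)|\xi|}$ for $|\xi|>\Xi$. Use (16) for $|\xi|\le\Xi$, and (15) with $y=0$ for $\Xi<|\xi|\le\Omega$. Then (14) gives $\ln(1/\epsilon)\le C_4+(\beta+\delta)\Omega$, and we conclude as before.

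*Proof of the upper bound.* The construction is a filtered version of the trapezoidal rule for exponential sums [19]. Fix $0<\beta'<\beta''<\min(\beta,\pi)$. The moment hypothesis makes every derivative of $\varphi$ bounded. On any half-line, the Landau–Kolmogorov inequality states that $\|\varphi'\|_\infty\le C_k\|\varphi\|_\infty^{1-1/k}\|\varphi^{(k)}\|_\infty^{1/k}$. Taking $k$ large gives $|\varphi|+|\varphi'|=O(e^{-\beta''|\xi|})$.

For $\Omega\ge2$, put $\Delta=\pi/\Omega$ and use the nodes

$$\dot{\mathbf F}_j=s_j(f-\mathbf F_j),\qquad s_j=e^{j\Delta}.$$

Let $\chi$ be smooth and even, with $0\le\chi\le1$ and $|\chi'|\le2$, equal to $1$ on $[1-\Omega,\Omega-1]$ and supported in $[-\Omega,\Omega]$. Define the real Schwartz function $m$ by $\int m(x)e^{i\xi x}dx=\chi(\xi)\mu(\xi)$. At scale $s$, read out $\Delta\sum_jm(\ln s-j\Delta)\,\mathbf F_j$.

The error of this readout is the integral of the history against a kernel $r(x)$, where $x=\ln(st)$. By Poisson summation, the Fourier transform of $r$ is

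$$\tilde r(\xi)=(1-\chi(\xi))\varphi(\xi)-\sum_{l\ne0}s^{-2il\Omega}\,\Gamma(1+i\xi)\,(\chi\mu)(\xi+2l\Omega).$$

In the $l$-th term, $\xi'=\xi+2l\Omega$ satisfies $|\xi'|\le\Omega$ and $|\xi|\ge2|l|\Omega-|\xi'|$. Up to a polynomial in $|l|\Omega$, that term and its derivative are at most

$$\exp\Big(-\frac\pi2|\xi|+\Big(\frac\pi2-\beta''\Big)|\xi'|\Big)\le\exp\big(-\beta''\Omega-\pi(|l|-1)\Omega\big).$$

The first term of $\tilde r$ is supported in $|\xi|\ge\Omega-1$, where it and its derivative are $O(e^{-\beta''|\xi|})$. Hence

$$\|r\|_1\le\|\tilde r\|_2+\|\tilde r'\|_2\le C_5\,e^{-\beta'\Omega},$$

with $C_5$ independent of $s$ and $\Omega$. Choose $\Omega=\ln(2C_5/\epsilon)/\beta'$, so that this error is at most $\epsilon/2$.

Since $m$ is a Schwartz function and $|\mathbf F_j|\le1$, there is a $D$ independent of $\Lambda$ such that deleting all nodes with $j\Delta\notin[-\ln\Lambda-D,\,D]$ adds at most $\epsilon/2$. At most $(\ln\Lambda+2D)/\Delta+1$ nodes remain. Thus $\overline\nu(\epsilon)\le\Omega/\pi$, and letting $\beta'\uparrow\min(\beta,\pi)$ completes the proof. ∎

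Gamma windows have $\beta=\pi/2$. They cost $(2/\pi^2+o(1))\ln(1/\epsilon)$ nodes per e-fold, which is achieved with a ratio $1+c$ between successive rates given by $\ln(1+c)\sim\pi^2/(2\ln(1/\epsilon))$. A smoother window lowers the cost until $\beta$ reaches $\pi$, the largest rate that the Corollary permits. Beyond that rate nothing more is saved at leading order. The transform of a log-normal window is negligible past $|\xi|\approx\sqrt{2\ln(1/\epsilon)}/\sigma$, yet maintaining it costs as much as maintaining $(1+z)^{-2}$.

## VII. Discussion and Conclusion

Earlier constructions chose gamma kernels because a set of differential equations generates them [20, 21], and [7] sought to derive them from locality. Here we kept only the requirement that the memory be updated continuously from its own state. That requirement amounts to a limit on how fast the gain relative to the Laplace transform may vary. The shift register grows at the limiting rate, the window $(1+z)^{-2}$ decays at it, and the Laplace transform lies midway between them.

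The closest mathematical work we know is that of Patie and Sarkar [22]. They show that self-similar Markov semigroups in a large class are weakly similar, through Fourier multipliers, to multiplication by $e^{-us}$. We use the same conjugation. Their semigroups are given in advance, whereas Theorem 1 determines all multipliers of the form (3) that produce a bounded semigroup, with no positivity assumed. Geometric decay spectra and state dimension have also been studied recently for linear recurrences and long-memory forecasting [23, 24]. Theorem 3 concerns a different target, the whole family of dilated windows. Its constant is sharp, and its lower bound covers nonlinear networks.

Theorems 1 and 2 depend on the mean-square norm, and we have not classified self-sufficient windows in the supremum norm. Theorem 3 takes the range to infinity before the error goes to zero, and it places no bound on the readout weights. Within these limits, the Laplace transform is not the only mechanism for a scale-invariant memory. It does fix the class of mechanisms with real decay rates, and for the windows of Theorem 3(b) no continuous network improves on its number of nodes at leading order.
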